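# The limiting condition number of the Riemannian Gauss–Newton equation for matrix completion with deterministic sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local convergence theorem of Zhu and Yuan for their Riemannian regularized Gauss–Newton method assumes that the Gauss–Newton operator at the target is positive definite, and it does not count inner iterations. We find the limits of the extreme eigenvalues of this operator for square targets with Gaussian factors. The sampling patterns may be deterministic. They must have oversampling factor tending to some $t>1$, be nearly regular, and have small overlaps between rows and between columns, which forces the rank to exceed a power of $\log n$. The limits depend only on $t$ and on the limiting normalized second singular value $s$ of the pattern. For $s\le t^{-1/2}$, the condition number tends to the Marchenko–Pastur value. For $t^{-1/2}<s<1$, it tends to $(1+s)(ts+1)/((1-s)(ts-1))$, and for $s=1$ it diverges. For $s<1$, we deduce a lower bound on the worst-case local error after a fixed total number of conjugate gradient steps. It holds for all regularization and forcing parameters and is sharp when $s\le t^{-1/2}$.

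**Keywords:** low-rank matrix completion; Riemannian Gauss–Newton method; condition number; deterministic sampling; spectral gap

**Mathematics Subject Classification:** 15A83, 60B20, 65F10, 65K05

## 1. Introduction

We study the recovery of a rank-$l$ matrix $A\in\mathbb R^{n\times n}$ from its entries on a set $\Omega$ through the formulation [25]

$$\min_X\ F(X):=\tfrac12\|\mathcal P_\Omega(X-A)\|_{\mathrm F}^2\quad\text{s.t.}\quad X\in\mathcal M_l, \tag{1}$$

where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero and $\mathcal M_l$ is the manifold of rank-$l$ matrices. The oversampling factor is $\mathsf{OS}:=|\Omega|/(l(2n-l))$.

Zhu and Yuan [26] solve (1) by applying the conjugate gradient (CG) method to a regularization of the Gauss–Newton operator

$$\mathcal H_X:=\mathcal P_{T_X\mathcal M_l}\mathcal P_\Omega:\ T_X\mathcal M_l\to T_X\mathcal M_l .$$

Their local superlinear convergence theorem assumes that this operator is positive definite at the solution, and it concerns outer iterations only. In their synthetic experiments, $A$ has Gaussian factors, $\mathsf{OS}=3$, and about one hundred CG steps are used at every problem size. This raises two questions. Which patterns make $\mathcal H_A$ well conditioned at a constant oversampling factor? How far can the number of CG steps be reduced by changing the parameters or the pattern?

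For random $\Omega$, Candès and Recht [10] showed that $\mathcal H_A$ is well conditioned once $\mathsf{OS}$ exceeds a multiple of $\log n$ times the coherence of $A$. The recent recovery guarantees for Gauss–Newton methods [9] and nuclear norm minimization [17] cover all incoherent matrices and also need $\mathsf{OS}\to\infty$. Limiting spectral distributions have been studied for related random models, such as block Laplacians of random graphs [11] and random subsets of tight frames [20]. They do not control the extreme eigenvalues.

For deterministic $\Omega$, the spectral gap of the pattern was used in [4, 18]. The closest result is that of Bhojanapalli and Jain [4]. They recover every suitably incoherent matrix from a $d$-regular pattern with second singular value $O(\sqrt d)$, provided that $d$ is at least of order $l^2$. Their conclusion is global, but it needs nearly optimal expansion and $\mathsf{OS}$ of order $l$. Rigidity theory [24] studies whether $\mathcal H_A$ is nonsingular for generic $A$. High connectivity suffices [14], and for the rigidity of random graphs the parameter count is asymptotically sharp over a range of densities [22]. These results do not bound the condition number.

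This paper makes two contributions. The first concerns Gaussian-factor targets and nearly regular patterns with small overlaps (Assumptions 1 and 2). Let $\mathsf{OS}\to t>1$, let the normalized second singular value of the pattern tend to $s$, and set

$$\hat s:=\max\{s,t^{-1/2}\},\qquad \Lambda_\pm(\sigma):=1+t\pm(t\sigma+1/\sigma)=(1\pm\sigma)(t\pm1/\sigma). \tag{2}$$

We prove that the extreme eigenvalues of $\frac n{2l}\mathcal H_A$ converge in probability to $\Lambda_-(\hat s)$ and $\Lambda_+(\hat s)$. Within this class, any fixed spectral gap therefore gives a bounded condition number at any oversampling factor above one. Reducing $s$ below $t^{-1/2}$ gains nothing in the limit. To our knowledge, neither statement was known. The second contribution is a lower bound on the worst-case local error of the method of [26] after a fixed number of CG steps, with an upper bound that matches it when $s\le t^{-1/2}$.

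The functions in (2) are those of the spiked covariance transition [1, 2], with population eigenvalues $1\pm\sigma$. The sampled rows of our Jacobian are dependent, so that theory does not apply. Each Gaussian variable occurs in many entries, which also prevents a direct use of [3]. We eliminate one factor, as in [7], and average over the two factors separately. The second average uses operator-valued non-backtracking expansions [5, 6], a diagram count in the spirit of [13], and an idea from [8, 16] for bounding sums of operator products.

Section 2 gives the setting, and Section 3 determines the extreme eigenvalues. Section 4 treats the Gauss–Newton method, Section 5 gives examples, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product, and $\mathbf 1$ for the all-ones vector. Limits are taken as $n\to\infty$. For random quantities, $o(1)$ means convergence to zero in norm, in probability, uniformly in row and column indices. "With high probability" means with probability tending to one. Constants $C$ do not depend on $n$.

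## 2. Preliminaries

### 2.1. The regularized Gauss–Newton method

The Riemannian gradient is $\mathrm{grad}F(X)=\mathcal P_{T_X\mathcal M_l}\mathcal P_\Omega(X-A)$. The retraction $R_X(\xi)$ is the best rank-$l$ approximation of $X+\xi$. Near a fixed point of $\mathcal M_l$, it equals $X+\xi+O(\|\xi\|_{\mathrm F}^2)$.

**Definition 2.1.** A *run* is a sequence $X_{k+1}=R_{X_k}(\alpha_k\xi_k)$ in which $\xi_k$ results from $J_k\ge1$ CG steps, started at zero, for

$$(\mathcal H_{X_k}+\delta_k\mathcal I)[\xi]=-\mathrm{grad}F(X_k),\qquad\delta_k\ge0,$$

and $0<\alpha_k\le\alpha_k^*:=\arg\min_\alpha F(X_k+\alpha\xi_k)$.

The CG residual is orthogonal to $\xi_k$, so

$$\alpha_k^*=1+\delta_k\|\xi_k\|_{\mathrm F}^2/\langle\xi_k,\mathcal H_{X_k}[\xi_k]\rangle\ge1. \tag{3}$$

Hence Algorithm 1 of [26] backtracks from $\alpha_k^*$ and produces a run for every choice of its parameters. It takes $\delta_k=\mu\|\mathrm{grad}F(X_k)\|_{\mathrm F}^\tau$ with $\mu,\tau>0$.

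### 2.2. The pattern and the target

Let $d:=|\Omega|/n$, let $S$ be the $0$–$1$ matrix of $\Omega$ divided by $d$, and let $\Pi:=I-\mathbf 1\mathbf 1^\top/n$. For a regular pattern, $\|\Pi S\|$ is the second singular value of $S$. Put $\varepsilon:=(\log n)^{-C_0}$, where $C_0$ is a sufficiently large absolute constant.

**Assumption 1.** The ranks $l=l_n$ and patterns $\Omega=\Omega_n$ are deterministic and satisfy:

1. $\mathsf{OS}\to t\in(1,\infty)$ and $\|\Pi S\|\to s$.
2. Every row and column contains between $(1-\varepsilon)d$ and $(1+\varepsilon)d$ observed entries.
3. Two distinct rows share at most $\varepsilon d$ observed columns, and two distinct columns share at most $\varepsilon d$ observed rows.

**Assumption 2.** $A=2l\,UV^\top$, where $U,V\in\mathbb R^{n\times l}$ have independent $N(0,1/(2l))$ entries.

Assumption 2 is the synthetic model of [26]. Both assumptions are in force except in Section 5, where we discuss when they hold.

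Some two rows share a column, so $\varepsilon d\ge1$. Counting paths of length two from one row gives $d\le2\varepsilon n$ for large $n$. Consequently, $l/n\to0$, $d/(2l)\to t$, $1/l\le C\varepsilon$, and $s\le1$.

We call $\sigma$ a *limit singular value* if its distance to the singular values of $\Pi S$ tends to zero. Both $0$ and $s$ are limit singular values.

Let $u_i,v_j\in\mathbb R^l$ be the rows of $U,V$. Let $P_j$ be the coordinate projection onto $\{i:(i,j)\in\Omega\}$, and set $W_j:=P_jUU^\top P_j$. A function $\phi(W_j)$ is always evaluated on the range of $P_j$ and extended by zero.

### 2.3. Basic facts on random matrices

The singular values of an $m\times l$ standard Gaussian matrix, $m\ge l$, lie within $\sqrt l+h$ of $\sqrt m$ with probability at least $1-2e^{-h^2/2}$ [12]. By a union bound, the spectra of all the matrices $U^\top P_jU$ lie within $o(1)$ of

$$I_0:=\big[t+\tfrac12-\sqrt{2t},\ t+\tfrac12+\sqrt{2t}\big].$$

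In the same way, with high probability,

$$\tfrac{2l}nU^\top U=I+o(1),\quad \tfrac{2l}nV^\top V=I+o(1),\quad \|v_j\|^2=\tfrac12+o(1),\quad \Big\|\sum_jP_j\otimes v_jv_j^\top\Big\|\le C. \tag{4}$$

The last matrix is block diagonal, with blocks $\sum_{j:(i,j)\in\Omega}v_jv_j^\top$.

The spectral distribution of $W_j$ on the range of $P_j$ tends to a Marchenko–Pastur law $\nu$ supported on $\{0\}\cup I_0$ [21]. Its Stieltjes transform $r(z)=\int(x-z)^{-1}\mathrm d\nu$ satisfies

$$z=-\frac1r+\frac1{2(1+tr)},\qquad\text{and hence}\qquad\int\frac{x-1/2}{x-z}\,\mathrm d\nu=-\frac{tr^2}{2(1+tr)}. \tag{5}$$

For a random variable $X\ge0$, we write $X\lesssim a$ if $(\mathbb EX^q)^{1/q}\le Cq^{C'}a$ for all $q\ge\log n$, with an absolute exponent $C'$. This relation is preserved by sums, products, conditional expectations, and maxima of polynomially many variables. Only finitely many exponents occur below. We choose $C_0>24$ so large that each bound $X\lesssim\varepsilon^{1/6}$ below implies $X=o(1)$.

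**Lemma 2.2.** *Consider at most $n^2$ symmetric random matrices $Y_a$ of order at most $n^2$.*

*(a) If they are martingale differences for $(\mathcal F_a)$, with $\|Y_a\|\lesssim\delta$ and $\|\sum_a\mathbb E[Y_a^2\mid\mathcal F_{a-1}]\|\lesssim\delta^2$, then $\|\sum_aY_a\|\lesssim\delta$.*

*(b) Suppose they are independent and positive semidefinite, and each is a homogeneous quadratic function of a centered Gaussian vector. If $\|Y_a\|\lesssim\eta\le1$ and $\|\sum_a\mathbb EY_a\|\le C$, then $\|\sum_a(Y_a-\mathbb EY_a)\|\lesssim\sqrt\eta$.*

*Proof.* Write $\|Y\|_q=(\mathbb E\,\mathrm{Tr}|Y|^q)^{1/q}$. The noncommutative Burkholder–Rosenthal inequality [19, 23] states that, for $q\ge2$,

$$\Big\|\sum_aY_a\Big\|_q\le Cq\Big(\Big\|\Big(\sum_a\mathbb E[Y_a^2\mid\mathcal F_{a-1}]\Big)^{1/2}\Big\|_q+\Big(\sum_a\|Y_a\|_q^q\Big)^{1/q}\Big).$$

This gives (a), because $n^{1/q}\le e$. A nonnegative Gaussian quadratic form $Q$ satisfies

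$$\mathbb EQ^2\le3(\mathbb EQ)^2. \tag{6}$$

In (b), the bound $Y_a^2\preceq\|Y_a\|Y_a$ and the Cauchy–Schwarz inequality therefore give $\mathbb EY_a^2\preceq(3\mathbb E\|Y_a\|^2)^{1/2}\mathbb EY_a$. Now apply (a). □

## 3. The spectrum of the Gauss–Newton operator

Section 3.1 reduces the problem to a Schur complement. Sections 3.2 and 3.3 deal with the randomness of $U$ and $V$, respectively, and Section 3.4 combines them.

### 3.1. Eliminating one factor

Let $E:=\ker U^\top$, with orthogonal projection $P_E$. Each tangent vector at $A$ is uniquely $\xi=xV^\top+Uy^\top$, where $x,y\in\mathbb R^{n\times l}$ and $U^\top x=0$. We regard $x$ as an element of $E\otimes\mathbb R^l$. The two terms of $\xi$ are orthogonal, so (4) gives

$$\|\xi\|_{\mathrm F}^2=(1+o(1))\tfrac n{2l}(\|x\|_{\mathrm F}^2+\|y\|_{\mathrm F}^2).$$

By the min–max principle, the eigenvalues of $\frac n{2l}\mathcal H_A$ are $1+o(1)$ times those of the operator $H$ with quadratic form

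$$\|\mathcal P_\Omega(\xi)\|_{\mathrm F}^2=\sum_j\|P_jxv_j+P_jUy_j\|^2,$$

where $y_j$ is the $j$th row of $y$. For fixed real $\lambda\notin\{0\}\cup I_0$, eliminating $y$ from $H-\lambda I$ gives the Schur complement

$$\mathcal S(\lambda)=\sum_jP_EB_jP_E\otimes v_jv_j^\top-\lambda I\quad\text{on }E\otimes\mathbb R^l,\qquad B_j:=\lambda(\lambda-W_j)^{-1}. \tag{7}$$

The elimination minimizes over $y$ if $\lambda$ lies below $I_0$ and maximizes over $y$ if $\lambda$ lies above $I_0$.

### 3.2. Averaging over the left factor

The first lemma says that averaging $\phi(W_j)$ over the columns retains only the best affine approximation of $\phi$ in $L^2(\nu)$.

**Lemma 3.1.** *Let $\overline W:=\frac1d\sum_jW_j$. For every fixed continuous $\phi:\mathbb R\to\mathbb R$,*

$$\frac1d\sum_j\phi(W_j)=\Big(\int\phi\,\mathrm d\nu\Big)I+\frac2t\Big(\int(x-\tfrac12)\phi\,\mathrm d\nu\Big)\big(\overline W-\tfrac12I\big)+o(1).$$

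*Proof.* See Appendix A. □

The singular values of the pattern enter through $\overline W$.

**Lemma 3.2.** *There is a matrix $K=P_EKP_E\succeq0$, depending only on $U$ and $\Omega$, such that:*

1. *$P_E\overline WP_E=\frac12P_E+tK+o(1)$ and $\|K\|\le s^2+o(1)$.*
2. *$KP_j=o(1)$ and $(I-P_E)P_j=o(1)$.*
3. *For each limit singular value $\sigma$, there is a unit vector $\chi\in E$, independent of $V$, with $K\chi=\sigma^2\chi+o(1)$.*

*Proof.* Put $\Theta:=\Pi SS^\top\Pi$. For $p\in E$, the columns of $\mathrm{diag}(p)U$ are orthogonal to $\mathbf 1$. Hence

$$p^\top\overline Wp=d\,\|S^\top\mathrm{diag}(p)U\|_{\mathrm F}^2=d\,p^\top(\Theta\circ UU^\top)p. \tag{8}$$

The matrix $SS^\top$ has diagonal entries $(1+O(\varepsilon))/d$, off-diagonal entries in $[0,\varepsilon/d]$, and bounded row sums. The entries of $\Theta-SS^\top$ are $O(1/n)$, and $1/n\le2\varepsilon/d$. Thus $\Theta_{ii}=(1+O(\varepsilon))/d$ and $(\Theta^2)_{ii}\le C\varepsilon/d$.

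Let $\eta:=\varepsilon^{1/3}$. Let $Q$ project onto the span of $\mathbf 1$ and the eigenvectors of $\Theta$ with eigenvalue above $\eta$. Since $Q\preceq\eta^{-2}\Theta^2+\mathbf 1\mathbf 1^\top/n$, we have $Q_{ii}\le C\eta/d$. Set $\Theta_1:=Q\Theta$ and $\Theta_0:=\Theta-\Theta_1$. Then $0\preceq\Theta_0\preceq\eta I$ and $(\Theta_0)_{ii}=(1+O(\eta))/d$. Summing over the columns $u$ of $U$ and using Lemma 2.2(b), we get

$$d\,\Theta_0\circ UU^\top=\sum_ud\,\mathrm{diag}(u)\Theta_0\,\mathrm{diag}(u)=\tfrac12I+o(1). \tag{9}$$

Define $\mathcal U:\mathrm{ran}\,Q\otimes\mathbb R^l\to\mathbb R^n$ by $\mathcal U(p\otimes a)=\sqrt{2l}\,\mathrm{diag}(p)Ua$. Lemma 2.2(b) also gives

$$\mathcal U^*\mathcal U=\sum_i2l\,Qe_ie_i^\top Q\otimes u_iu_i^\top=I+o(1), \tag{10}$$

since the sum has mean $I$ and each term has norm $\lesssim\eta$. Schur's inequality for entrywise products of positive semidefinite matrices yields

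$$\|P_j\mathcal U\|^2=2l\|Q\circ W_j\|\le2l\max_iQ_{ii}\,\|W_j\|=o(1). \tag{11}$$

Set $K:=P_E\,\mathcal U(\Theta_1\otimes I)\mathcal U^*P_E=2l\,P_E(\Theta_1\circ UU^\top)P_E$. Claim 1 follows from (8)–(10). By (4),

$$I-P_E=\tfrac{2l}nUU^\top+o(1)=\mathcal U\big(\tfrac1n\mathbf 1\mathbf 1^\top\otimes I\big)\mathcal U^*+o(1).$$

Together with (10) and $\Theta_1\mathbf 1=0$, this shows that $K=\mathcal U(\Theta_1\otimes I)\mathcal U^*+o(1)$. Claim 2 now follows from (11).

For claim 3 with $\sigma>0$, take a unit eigenvector $p$ of $\Theta$ whose eigenvalue tends to $\sigma^2$, and normalize $P_E\,\mathcal U(p\otimes e_1)$. For $\sigma=0$, normalize $P_Ee_1$ and use claim 2. □

### 3.3. Averaging over the right factor

In this subsection, $T_1,\dots,T_n$ are deterministic symmetric operators on a Euclidean space of dimension at most $n$. Put $\Phi(X):=\frac1l\sum_jT_jXT_j$. We suppose that, for constants $C_1>1$ and $\rho\in(0,1)$,

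$$-C_1I\preceq T_j\preceq(1-C_1^{-1})I,\qquad\|\Phi^k(I)\|\le C_1\rho^{2k}\quad(k\ge0). \tag{12}$$

All estimates are uniform over such families. Let $g_j:=\sqrt2\,v_j\sim N(0,I/l)$ and $b_j:=T_j\otimes(g_jg_j^\top-I/l)$. Define

$$\mathcal N_k:=\sum_{j_1\ne j_2,\ j_2\ne j_3,\ \dots,\ j_{k-1}\ne j_k}b_{j_1}\cdots b_{j_k},$$

and let $\mathcal N_{k,j}$ be the part of this sum with $j_1=j$. Set $\mathcal N_0=I$ and $\mathcal N_{0,j}=0$.

**Lemma 3.3.** *Suppose (12) holds and $1\le k\le\log^2n$. Let $\mathcal N$ be $\mathcal N_k$ or one of the $\mathcal N_{k,j}$. For large $n$, all unit vectors $\chi,\chi'$, and all $a,a'\in\{1,\dots,l\}$,*

$$\mathbb E\langle\chi\otimes e_a,\mathcal N(\chi'\otimes e_{a'})\rangle^2\le Ck^4\rho^{2k}/l.$$

*Proof.* See Appendix B. □

**Lemma 3.4.** *Suppose (12) holds. With high probability,*

$$\mathcal Y:=I+\sum_jb_j(I-b_j)^{-1}\succ0.$$

*Moreover, if $\chi$ is a deterministic unit vector and $\psi=\chi\otimes e_1$, then $\langle\psi,\mathcal Y^{-1}\psi\rangle=1+o(1)(1+\|\mathcal Y^{-1}\|)$.*

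*Proof.* By (4) and (12), with high probability $\|(I-\theta b_j)^{-1}\|\le C$ for all $j$ and all $\theta\in[0,1]$. Let $m:=\lfloor\log^2n\rfloor$ and define

$$\mathcal Y(\theta):=I+\sum_j\theta b_j(I-\theta b_j)^{-1},\qquad\Sigma:=\sum_{k<m}(-\theta)^k\mathcal N_k,\qquad\Sigma_j:=\sum_{k<m}(-\theta)^k\mathcal N_{k,j}.$$

The recursion $\mathcal N_{k+1,j}=b_j(\mathcal N_k-\mathcal N_{k,j})$ gives

$$(I-\theta b_j)\Sigma_j=-\theta b_j\Sigma-(-\theta)^m\mathcal N_{m,j}.$$

Solving for $\Sigma_j$ and using $\sum_j\Sigma_j=\Sigma-I$, we obtain

$$\mathcal Y(\theta)\Sigma=I-(-\theta)^m\sum_j(I-\theta b_j)^{-1}\mathcal N_{m,j}. \tag{13}$$

By Lemma 3.3, $\mathbb E\sum_j\|\mathcal N_{m,j}\|_{\mathrm F}\le Cn^3m^2\rho^m\to0$. The right-hand side of (13) is thus $I+o(1)$, uniformly in $\theta$. So $\mathcal Y(\theta)$ is a continuous path of invertible symmetric operators starting at $I$, and $\mathcal Y=\mathcal Y(1)\succ0$.

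For $\theta=1$, (13) gives $\|\mathcal Y^{-1}-\Sigma\|=o(1)\|\mathcal Y^{-1}\|$. Finally, Lemma 3.3 gives $\mathbb E|\langle\psi,\Sigma\psi\rangle-1|\le Cl^{-1/2}\sum_kk^2\rho^k\to0$. □

### 3.4. The extreme eigenvalues

**Theorem 3.5.** *Suppose Assumptions 1 and 2 hold, and let $\hat s$ and $\Lambda_\pm$ be given by (2).*

*(a) The smallest and largest eigenvalues of $\frac n{2l}\mathcal H_A$ converge in probability to $\Lambda_-(\hat s)$ and $\Lambda_+(\hat s)$.*

*(b) Every point of $[(\sqrt t-1)^2,(\sqrt t+1)^2]$ is within $o(1)$ of the spectrum of $\frac n{2l}\mathcal H_A$. So are $\Lambda_-(\sigma)$ and $\Lambda_+(\sigma)$, for every limit singular value $\sigma>t^{-1/2}$.*

*Proof.* First, we choose parameters. Fix a real $\zeta\ne1/t$ with $0<|\zeta|<1/(t\hat s)$. Then $t\zeta^2<1$ and $ts|\zeta|<1$. Put

$$\lambda:=1+t-t\zeta-\frac1\zeta,\qquad w:=\frac\zeta{1-\zeta},\qquad z:=t+\frac12-\frac{t\zeta}2-\frac1\zeta,\qquad f(x):=\frac{1-t\zeta}{2(x-z)}.$$

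One checks that $w\lambda=t\zeta-1$ and $z=\lambda(1+w/2)$. Thus $\lambda$ and $z$ are nonzero and have the same sign. Both lie below $I_0$ if $\zeta>0$ and above $I_0$ if $\zeta<0$. Consequently, on a neighborhood of $\{0\}\cup I_0$,

$$1-f(x)=\frac{x-\lambda}{x-z}>0,\qquad\frac{f(x)}{1-f(x)}=\frac w2\cdot\frac\lambda{\lambda-x}. \tag{14}$$

We modify $f$ outside this neighborhood to make it continuous on $\mathbb R$.

Equation (5) gives $r(z)=\zeta/(1-t\zeta)$ for small $\zeta$. By analytic continuation, this holds for $0<|\zeta|<\sqrt{2/t}$, $\zeta\ne1/t$. Using (5) again, and differentiating $r$, we find

$$\int f\,\mathrm d\nu=\frac\zeta2,\qquad\int(x-\tfrac12)f\,\mathrm d\nu=-\frac{t\zeta^2}4,\qquad\rho_0^2:=2t\int f^2\mathrm d\nu=\frac{t\zeta^2}{2-t\zeta^2}<1.$$

Lemmas 3.1 and 3.2 therefore give, for some constant $c$,

$$\begin{aligned}\frac1l\sum_jP_Ef(W_j)P_E&=t\zeta P_E-t^2\zeta^2K+o(1),\\ \frac1l\sum_jP_Ef(W_j)^2P_E&=\rho_0^2P_E+cK+o(1).\end{aligned} \tag{15}$$

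Second, we verify (12) for the operators on $E$ defined by

$$\Gamma:=(I-t^2\zeta^2K)^{-1/2}P_E,\qquad T_j:=\Gamma f(W_j)\Gamma.$$

By Lemma 3.2, $\Gamma$ is well defined and bounded with high probability, and $(\Gamma-I)P_j=o(1)$. Hence $T_j=f(W_j)+o(1)$, and (14) gives the first part of (12).

For $X\succeq0$, write $[X]:=\max_j\|P_j\Gamma X\Gamma P_j\|$. Then

$$\Phi(X)\preceq[X]\,\Xi,\qquad\Xi:=\frac1l\sum_j\Gamma f(W_j)^2\Gamma.$$

By (15) and Lemma 3.2, $\|\Xi\|\le C$ and $[\Xi]=\rho_0^2+o(1)$. Induction gives $\Phi^k(I)\preceq[I][\Xi]^{k-1}\Xi$ for $k\ge1$. Thus (12) holds with high probability for any fixed $\rho\in(\rho_0,1)$, and Lemma 3.4 applies conditionally on $U$.

Third, we identify $\mathcal Y$. For $\gamma$ near $0$ or $1$,

$$T_j(I-\gamma T_j)^{-1}=\Gamma f(W_j)\big(I-\gamma P_j\Gamma^2P_jf(W_j)\big)^{-1}\Gamma,$$

and $P_j\Gamma^2P_j=P_j+o(1)$. The matrix $g_jg_j^\top-I/l$ has eigenvalue $1+o(1)$ along $g_j$ and eigenvalue $-1/l$ on $g_j^\perp$. With (14), this yields

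$$b_j(I-b_j)^{-1}=\Gamma(wB_j+E_j)\Gamma\otimes v_jv_j^\top-\tfrac1l\Gamma(f(W_j)+E_j')\Gamma\otimes I,$$

where $E_j$ and $E_j'$ are symmetric and lie between $-o(1)P_j$ and $o(1)P_j$. By (4) and $\sum_jP_j\preceq2dI$, their total contribution is $o(1)$.

On $E$, we have $\Gamma^{-2}-t\zeta I+t^2\zeta^2K=(1-t\zeta)I=-w\lambda I$. Summing over $j$ and using (7) and (15), we obtain

$$\mathcal Y=w\,(\Gamma\otimes I)\,\mathcal S(\lambda)\,(\Gamma\otimes I)+o(1). \tag{16}$$

Since $\mathcal Y\succ0$ and $\Gamma\succeq I$ on $E$, it follows that $w\mathcal S(\lambda)\succeq-o(1)I$. The sign of $w$ is that of $\zeta$. By Section 3.1, $H\succeq(\lambda-o(1))I$ if $\zeta>0$, and $H\preceq(\lambda+o(1))I$ if $\zeta<0$. Letting $\zeta$ approach $\pm1/(t\hat s)$ shows that the spectrum of $H$ lies within $o(1)$ of $[\Lambda_-(\hat s),\Lambda_+(\hat s)]$.

Finally, we prove (b), which also completes (a). Let $\sigma$ be a limit singular value, take $\chi$ from Lemma 3.2, and set $\psi=\chi\otimes e_1$. Let $\mu_n$ be the spectral measure of $H$ at the unit vector $(\psi,0)$.

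Every $\lambda<0$ corresponds to some $\zeta\in(0,1/t)$. In this case $\mathcal S(\lambda)\succeq|\lambda|I$, so (16) can be inverted, and $\|\mathcal Y^{-1}\|\le C$ with high probability. Since $\Gamma\chi=(1-t^2\sigma^2\zeta^2)^{-1/2}\chi+o(1)$, Lemma 3.4 gives

$$\int\frac{\mathrm d\mu_n(x)}{x-\lambda}=\langle\psi,\mathcal S(\lambda)^{-1}\psi\rangle=\frac w{1-t^2\sigma^2\zeta^2}+o(1). \tag{17}$$

The measures $\mu_n$ are supported in a fixed compact interval with high probability. Hence they converge weakly, in probability, to a measure $\mu_\sigma$ whose Stieltjes transform for $\lambda<0$ is the limit in (17). The map $\zeta\mapsto\lambda$ takes the punctured disc $0<|\zeta|<t^{-1/2}$ conformally onto $\mathbb C\setminus[(\sqrt t-1)^2,(\sqrt t+1)^2]$, so the formula extends to nonreal $\lambda$.

For $\sigma=0$, the transform is $w$, which satisfies $\lambda=-1/w+t/(1+w)$. Thus $\mu_0$ is the Marchenko–Pastur law with support $[(\sqrt t-1)^2,(\sqrt t+1)^2]$. For $\sigma>t^{-1/2}$, the transform has poles at $\zeta=\pm1/(t\sigma)$ inside the disc, so $\mu_\sigma$ has atoms at $\Lambda_\mp(\sigma)$. Every point in the support of $\mu_\sigma$ is within $o(1)$ of the spectrum of $H$. This proves (b). □

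**Corollary 3.6.** *Suppose Assumptions 1 and 2 hold. If $s<1$, then $\mathcal H_A\succ0$ with high probability, and its condition number converges in probability to*

$$\kappa(t,s)=\frac{(1+\hat s)(t\hat s+1)}{(1-\hat s)(t\hat s-1)}\ \ge\ \Big(\frac{\sqrt t+1}{\sqrt t-1}\Big)^2.$$

*Equality holds exactly when $s\le t^{-1/2}$. If $s=1$, the condition number tends to infinity in probability.*

*Proof.* Apply Theorem 3.5(a), and note that $t\sigma+1/\sigma$ is strictly increasing for $\sigma\ge t^{-1/2}$. □

## 4. Local convergence

We now bound what the Gauss–Newton method can achieve with $N$ CG steps in total. Let $\mathrm{Ch}_N$ be the Chebyshev polynomial of the first kind of degree $N$, and put

$$c_N(\sigma):=\mathrm{Ch}_N\Big(\frac{1+t}{t\sigma+1/\sigma}\Big)^{-2}.$$

In particular, $c_N(t^{-1/2})=4(t^{N/2}+t^{-N/2})^{-2}\ge t^{-N}$.

**Lemma 4.1.** *Fix $n$, $\Omega$, $N$, a target with $\mathcal H_A\succ0$, and $e\in T_A\mathcal M_l$. Consider a run from $X_0=R_A(he)$ with $J_0+\dots+J_{k-1}\le N$. As $h\to0$,*

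$$X_k=A+h\,p(\mathcal H_A)[e]+O(h^2),$$

*where $\deg p\le N$ and $p(0)=1$. The polynomial may depend on $h$ and on the run, but its coefficients and the implied constant are uniformly bounded.*

*Proof.* Near $A$, the spectrum of $\mathcal H_X$ lies in a fixed interval $[a,b]$ with $a>0$. In terms of the Ritz values $\theta_i\in[a,b]$ of $\mathcal H_{X_k}$, CG gives $\alpha_k\xi_k=-q_k(\mathcal H_{X_k})[\mathrm{grad}F(X_k)]$, where

$$q_k(x)=\sum_{i=1}^{J_k}\frac{\alpha_k}{\theta_i+\delta_k}\prod_{i'<i}\frac{\theta_{i'}-x}{\theta_{i'}+\delta_k}.$$

The sum is shorter if CG terminates early. By (3), $\alpha_k\le1+\delta_k/a$, so the coefficients of $q_k$ are bounded independently of $\delta_k$.

If $X_k=A+he_k+O(h^2)$ with $e_k\in T_A\mathcal M_l$ bounded, then $\mathrm{grad}F(X_k)=h\mathcal H_A[e_k]+O(h^2)$. The tangent projection is smooth, so $X_{k+1}$ has the same form with $e_{k+1}=(\mathcal I-q_k(\mathcal H_A)\mathcal H_A)[e_k]$. Induction completes the proof. □

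**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold with $s<1$. Fix $N\ge1$ and $\gamma>0$. Let $\sigma\in[t^{-1/2},\hat s]$ be such that every point of $(t^{-1/2},\sigma]$ is a limit singular value; $\sigma=t^{-1/2}$ is always allowed. With high probability, the following hold.*

*(a) There are points $X_0\ne A$ arbitrarily close to $A$ from which every run with $J_0+\dots+J_{k-1}\le N$ satisfies*

$$F(X_k)\ge(c_N(\sigma)-\gamma)F(X_0).$$

*(b) For fixed $\mu,\tau>0$ and every $X_0$ sufficiently close to $A$, the iteration with $\delta_0=\mu\|\mathrm{grad}F(X_0)\|_{\mathrm F}^\tau$, $J_0=N$, and $\alpha_0=\alpha_0^*$ satisfies*

$$F(X_1)\le(c_N(\hat s)+\gamma)F(X_0).$$

*Proof.* For (a), we use the classical worst-case vector for CG [15]. By Theorem 3.5(b), each of the $N+1$ Chebyshev extremal points of $[\Lambda_-(\sigma),\Lambda_+(\sigma)]$ is within $o(1)$ of an eigenvalue $x_i$ of $\frac n{2l}\mathcal H_A$. Let $\eta_i$ be corresponding unit eigenvectors, and let $\ell_i$ be the Lagrange polynomials for the nodes $x_i$. Interpolating the Chebyshev polynomial at its extremal points shows that

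$$L:=\sum_i|\ell_i(0)|=c_N(\sigma)^{-1/2}+o(1).$$

Set $e:=\sum_i(|\ell_i(0)|/x_i)^{1/2}\eta_i$. If $\deg p\le N$ and $p(0)=1$, then $\sum_i\ell_i(0)p(x_i)=1$. By the Cauchy–Schwarz inequality,

$$\frac{\|\mathcal P_\Omega(p(\frac n{2l}\mathcal H_A)[e])\|_{\mathrm F}^2}{\|\mathcal P_\Omega(e)\|_{\mathrm F}^2}=\frac1L\sum_i|\ell_i(0)|\,p(x_i)^2\ge L^{-2}.$$

Lemma 4.1 now gives (a) for $X_0=R_A(he)$ with $h$ small.

For (b), let $h:=\|X_0-A\|_{\mathrm F}$, so that $F(X_0)$ is of exact order $h^2$. Let $1-xq(x)$ be the degree-$N$ Chebyshev polynomial for the spectral interval of $\mathcal H_A$, normalized to equal one at zero. Put $\xi':=-q(\mathcal H_{X_0})[\mathrm{grad}F(X_0)]$. The CG iterate minimizes $F(X_0+\xi)+\frac{\delta_0}2\|\xi\|_{\mathrm F}^2$ over a Krylov space containing $\xi'$. Therefore

$$F(X_0+\alpha_0^*\xi_0)\le F(X_0+\xi_0)\le F(X_0+\xi')+\tfrac{\delta_0}2\|\xi'\|_{\mathrm F}^2.$$

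By Theorem 3.5(a) and the expansion in Lemma 4.1, the right-hand side is at most $(c_N(\hat s)+\gamma/2)F(X_0)+O(h^3+h^{2+\tau})$. The retraction changes $F$ by $O(h^3)$. □

**Remark 1.** The two bounds agree if $s\le t^{-1/2}$, and also if the limit singular values fill $[t^{-1/2},s]$. For every pattern covered by Theorem 4.2, no choice of regularization or forcing terms can guarantee a reduction of the residual norm by a factor better than $t^{-1/2}$ per CG step. This statement is local and worst-case, with $N$ fixed as $n\to\infty$.

## 5. Examples

### 5.1. Patterns covered by the theorem

Let $\Omega$ be the incidence relation of a projective plane of order $q$, and take $l=\lfloor(q+1)/(2t)\rfloor$. Then $d=q+1$, all overlaps equal one, and $\|\Pi S\|=\sqrt q/(q+1)\to0$. These explicit patterns attain the smallest limiting condition number in Corollary 3.6.

Next, fix $s\in[0,1)$, and let $l=\lfloor n^{1/3}\rfloor$ and $b=\lfloor n^{2/3}\rfloor$. Observe the entries independently with probabilities

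$$2tl\Big(\frac{1-s}n+\frac s{2b+1}\mathbf 1\{i,j\text{ have cyclic distance at most }b\}\Big).$$

Thus about a fraction $s$ of the samples falls in a band, and $s=0$ is uniform sampling. Chernoff bounds give conditions 2 and 3 of Assumption 1 with high probability. Lemma 2.2(a), applied to the symmetric dilation, shows that $S$ is within $o(1)$ of the circulant matrix in parentheses. Its nontrivial singular values are

$$s\left|\frac{\sin((2b+1)\pi k/n)}{(2b+1)\sin(\pi k/n)}\right|,\qquad1\le k<n,$$

and they become dense in $[0,s]$. For typical realizations, Assumption 1 therefore holds and the two bounds of Theorem 4.2 agree. Table 1 evaluates the formulas at the oversampling factor used in [26].

**Table 1.** Limiting values for the band patterns with $t=3$. The last row is $1/\log_{10}\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$.

| $s$ | $\le1/\sqrt3$ | $0.75$ | $0.9$ | $0.99$ |
|---|---|---|---|---|
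| Condition number $\kappa$ | 13.9 | 18.2 | 41.4 | 401 |
| CG steps per digit of the residual | 4.2 | 4.8 | 7.3 | 23.0 |

### 5.2. The overlap condition cannot be dropped

Let $l=\lfloor n^{1/3}\rfloor$ and $\beta=1/(5t^2)$. Partition the indices into blocks of size $2(1-\beta)tl+O(1)$. Observe all entries of the diagonal blocks, and observe each other entry independently with probability $2\beta tl/n$. As above, typical realizations satisfy conditions 1 and 2 of Assumption 1, with $s=1-\beta<1$.

Choose a matrix $M\in\mathbb R^{l\times l}$ for each block, and put $x_i=Mu_i$ and $y_j=-M^\top v_j$ on that block. Then $xV^\top+Uy^\top$ vanishes on the diagonal blocks. Almost surely, these pairs $(x,y)$ form a space of dimension at least $nl/(2t)$ for large $n$. The other observations impose only $(1+o(1))2nl/(5t)$ linear conditions, and the map $(x,y)\mapsto xV^\top+Uy^\top$ has a kernel of dimension $l^2=o(nl)$. Hence $\mathcal H_A$ is singular. A spectral gap alone is therefore insufficient, for every $t>1$.

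## 6. Conclusions

For square Gaussian-factor targets and nearly regular patterns with small overlaps, two numbers determine the limiting condition number of the Gauss–Newton equation: the oversampling factor $t$ and the normalized second singular value $s$ of the pattern. The nondegeneracy assumed in [26] holds with high probability whenever $t>1$ and $s<1$. Better expansion improves the condition number until $s=t^{-1/2}$ and no further. The same spectrum limits the worst-case local progress of the method for all parameter choices. Our proofs do not cover bounded rank, strongly irregular patterns, or the iterations far from the target.

## References

1. J. Baik, G. Ben Arous, S. Péché, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, *Ann. Probab.*, **33** (2005), 1643–1697.
2. J. Baik, J. W. Silverstein, Eigenvalues of large sample covariance matrices of spiked population models, *J. Multivariate Anal.*, **97** (2006), 1382–1408.
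3. A. S. Bandeira, M. T. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability, *Invent. Math.*, **234** (2023), 419–487.
4. S. Bhojanapalli, P. Jain, Universal matrix completion, In: *Proceedings of the 31st International Conference on Machine Learning*, 2014.
5. C. Bordenave, B. Collins, Eigenvalues of random lifts and polynomials of random permutation matrices, *Ann. of Math.*, **190** (2019), 811–875.
6. C. Bordenave, B. Collins, Norm of matrix-valued polynomials in random unitaries and permutations, arXiv:2304.05714.
7. N. Boumal, P. A. Absil, Low-rank matrix completion via preconditioned optimization on the Grassmann manifold, *Linear Algebra Appl.*, **475** (2015), 200–239.
8. A. Buchholz, Operator Khintchine inequality in non-commutative probability, *Math. Ann.*, **319** (2001), 1–16.
9. J. F. Cai, X. Lu, J. You, Near-optimal nonconvex matrix completion, arXiv:2609.17048.
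10. E. J. Candès, B. Recht, Exact matrix completion via convex optimization, *Found. Comput. Math.*, **9** (2009), 717–772.
11. G. M. Cicuta, J. Krausser, R. Milkus, A. Zaccone, Unifying model for random matrix theory in arbitrary space dimensions, *Phys. Rev. E*, **97** (2018), 032113.
12. K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, In: *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001, 317–366.
13. O. N. Feldheim, S. Sodin, A universality result for the smallest eigenvalues of certain sample covariance matrices, *Geom. Funct. Anal.*, **20** (2010), 88–123.
14. D. Garamvölgyi, B. Jackson, T. Jordán, S. Villányi, Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs, arXiv:2511.00298.
15. A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, *Numer. Math.*, **33** (1979), 181–193.
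16. U. Haagerup, S. Thorbjørnsen, Random matrices and K-theory for exact C\*-algebras, *Doc. Math.*, **4** (1999), 341–450.
17. E. Hariri, Optimal matrix completion, arXiv:2611.40571.
18. E. Heiman, G. Schechtman, A. Shraibman, Deterministic algorithms for matrix completion, *Random Structures Algorithms*, **45** (2014), 306–317.
19. M. Junge, Q. Xu, Noncommutative Burkholder/Rosenthal inequalities, *Ann. Probab.*, **31** (2003), 948–995.
20. D. Kunisky, Generic MANOVA limit theorems for products of projections, arXiv:2301.09543.
21. V. A. Marchenko, L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, *Math. USSR-Sb.*, **1** (1967), 457–483.
22. Y. Peled, N. Peleg, On the rigidity of random graphs in high-dimensional spaces, arXiv:2412.13127.
23. N. Randrianantoanina, Conditioned square functions for noncommutative martingales, *Ann. Probab.*, **35** (2007), 1039–1070.
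24. A. Singer, M. Cucuringu, Uniqueness of low-rank matrix completion by rigidity theory, *SIAM J. Matrix Anal. Appl.*, **31** (2010), 1621–1641.
25. B. Vandereycken, Low-rank matrix completion by Riemannian optimization, *SIAM J. Optim.*, **23** (2013), 1214–1236.
26. X. Zhu, F. Yuan, A Riemannian regularized Gauss–Newton method for low-rank matrix completion, *AIMS Mathematics*, **10** (2025), 28556–28582.

## A. Proof of Lemma 3.1

*Proof.* With high probability, all $W_j$ have spectrum in a fixed interval $[0,C]$. Both sides of the claimed identity are then bounded linear maps of $\phi\in C[0,C]$, uniformly in $n$. The functions $(x-z)^{-1}$ with $z<0$ span a dense subspace, so it suffices to treat one of them. Put $G_j:=(W_j-z)^{-1}$.

**Removing one column.** Let $u$ be the $a$th column of $U$, and let $\mathbb E_u$ denote expectation in $u$ alone. Define $G_j'$ as $G_j$ with this column removed. The Sherman–Morrison formula gives

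$$G_j=G_j'-c_jG_j'uu^\top G_j',\qquad c_j:=(1+u^\top G_j'u)^{-1}.$$

Each entry of $G_j'$ is a $C$-Lipschitz function of $U$, so it deviates from its mean by $\lesssim l^{-1/2}$. By orthogonal invariance, $\mathbb EG_j'$ is a multiple of $P_j$. The multiple depends only on the rank of $P_j$. By eigenvalue interlacing, it changes by $O(1/d)$ when that rank changes by one.

Hence there are deterministic numbers $\bar r\to r(z)$ and $\bar c:=(1+d\bar r/(2l))^{-1}$ such that

$$\delta:=\max_{(i,j)\in\Omega}|(G_j')_{ii}-\bar r|\lesssim\sqrt\varepsilon,\qquad\max_j|c_j-\bar c|\lesssim\sqrt\varepsilon. \tag{A.1}$$

The second estimate also uses the Gaussian quadratic form bound $|u^\top G_j'u-\mathrm{Tr}\,G_j'/(2l)|\lesssim l^{-1/2}$.

We will show that $M:=\frac1d\sum_j(G_j+\bar c\bar r^2W_j)$ is concentrated. Let $Z$ and $D$ be the $n\times n$ matrices with $j$th columns $P_ju$ and $(G_j'-\bar rP_j)u$, and put $Z':=\bar rZ+D$. Adding the column $u$ changes $M$ by

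$$\Delta_a=\frac1d\Big(Z'\mathrm{diag}(\bar c-c_j)Z'^\top-\bar c\,\big(\bar rZD^\top+\bar rDZ^\top+DD^\top\big)\Big). \tag{A.2}$$

**Size of the increment.** Since $Z=d\,\mathrm{diag}(u)S$ and $\|u\|_\infty^2\lesssim1/d$, we have $\|Z\|\lesssim\sqrt d$.

Write $D=\sum_iu(i)D_i$, where $D_i$ has $j$th column $(G_j'-\bar rP_j)e_i$. This column vanishes unless $(i,j)\in\Omega$. Then

$$\sum_iD_iD_i^\top=\sum_j(G_j'-\bar rP_j)^2\preceq CdI. \tag{A.3}$$

For $p\in\mathbb R^n$ and $i'\ne i$, the $i'$th coordinate of $D_ip$ is a sum of at most $\varepsilon d$ nonzero terms. The $i$th coordinate is a sum of at most $2d$ terms, with coefficients bounded by $\delta$. The Cauchy–Schwarz inequality gives

$$\|D_ip\|^2\le Cd(\varepsilon+\delta^2)\sum_{j:(i,j)\in\Omega}p_j^2.$$

Thus $\|\sum_iD_i^\top D_i\|\lesssim\varepsilon d^2$. Apply Lemma 2.2(a) to the symmetric dilation of $\sum_iu(i)D_i$, with the other columns of $U$ revealed first. It gives $\|D\|\lesssim\sqrt{\varepsilon d}$. By (A.1) and (A.2), $\|\Delta_a\|\lesssim\sqrt\varepsilon$.

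**Variance of the increment.** We use $(\sum_{i=1}^4X_i)(\sum_{i=1}^4X_i)^\top\preceq4\sum_iX_iX_i^\top$ and $Z^\top Z\preceq d^2\|u\|_\infty^2S^\top S$. Then (A.2) gives, for a scalar random variable $\omega\lesssim1$,

$$\Delta_a^2\preceq\frac\omega d\,\Psi,\qquad\Psi:=\varepsilon(ZZ^\top+DD^\top)+DS^\top SD^\top.$$

We have $\mathbb E_uZZ^\top=\frac1{2l}\sum_jP_j\preceq CI$, and (A.3) gives $\mathbb E_uDD^\top\preceq CI$. By the bound on column overlaps, the principal submatrix of $S^\top S$ on $\{j:(i,j)\in\Omega\}$ has row sums at most $4\varepsilon$. Hence

$$\mathbb E_uDS^\top SD^\top=\frac1{2l}\sum_iD_iS^\top SD_i^\top\preceq C\varepsilon I.$$

So $\mathbb E_u\Psi\preceq C\varepsilon I$. For each fixed $p$, $p^\top\Psi p$ is a nonnegative quadratic form in $u$. By (6) and the Cauchy–Schwarz inequality,

$$\|\mathbb E_u\Delta_a^2\|\le C(\mathbb E_u\omega^2)^{1/2}\varepsilon/d\lesssim\varepsilon/d.$$

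**Conclusion.** Let $\mathcal F_a$ be generated by the first $a$ columns of $U$. The Doob martingale of $M$ has differences $Y_a=\mathbb E[\Delta_a\mid\mathcal F_a]-\mathbb E[\Delta_a\mid\mathcal F_{a-1}]$. They satisfy $\|Y_a\|\lesssim\sqrt\varepsilon$ and $\mathbb E[Y_a^2\mid\mathcal F_{a-1}]\preceq\mathbb E[\mathbb E_u\Delta_a^2\mid\mathcal F_{a-1}]$. There are $l\le d$ of them, so Lemma 2.2(a) gives $M=\mathbb EM+o(1)$.

Finally, $\mathbb EG_j=(r(z)+o(1))P_j$ and $\mathbb EW_j=\frac12P_j$. Therefore

$$\frac1d\sum_jG_j=r(z)I-\frac{r(z)^2}{1+tr(z)}\big(\overline W-\tfrac12I\big)+o(1).$$

By (5), this is the claimed identity. □

## B. Proof of Lemma 3.3

*Proof.* Expand the square, writing the second factor in reverse order. Arrange its indices

$$a_0,j_1,a_1,j_2,\dots,j_{2k},a_{2k}=a_0$$

at the corners of a polygon with $4k$ sides. The two *roots* $a_0=a$ and $a_k=a'$ are fixed. A side with end labels $j$ and $a''$ carries the Gaussian variable $g_j(a'')$.

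By Wick's formula, the expectation is a sum over pairings $\pi$ of the sides. Since $g_jg_j^\top$ is centered in $b_j$, the two sides at a $j$-corner are never paired with each other. Pairing two sides identifies their corners of the same type. Let $m_1$ be the number of resulting classes of $j$-corners. Let $m_2$ be the number of classes of $a$-corners that contain no root.

The contribution of $\pi$ has absolute value at most $l^{m_2-2k}|\Sigma_\pi|$, where

$$\Sigma_\pi:=\sum\langle\chi,T_{j_1}\cdots T_{j_k}\chi'\rangle\langle\chi',T_{j_{k+1}}\cdots T_{j_{2k}}\chi\rangle.$$

The sum runs over indices that are constant on classes and satisfy $j_i\ne j_{i+1}$ for $1\le i<2k$, $i\ne k$. If $\mathcal N=\mathcal N_{k,j}$, we also require $j_1=j_{2k}=j$.

**Counting pairings.** A corner is alone in its class exactly when its two sides are paired. This is excluded for $j$-corners. At a non-root $a$-corner, it forces $j_i=j_{i+1}$, so that $\Sigma_\pi=0$. We discard these pairings. Then $m_1\le k$ and $m_2\le k-1$. Put

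$$h:=(k-m_1)+(k-1-m_2)\ge0.$$

Call a corner *special* if its class contains a root or has at least three members. If $n_0$ corners belong to root classes, then

$$(n_0-2)+\sum_{\text{other classes }\mathfrak c}(|\mathfrak c|-2)=2h.$$

All terms are nonnegative, so there are at most $6h+2$ special corners.

A non-special corner has exactly one classmate, and its two sides are paired with the two sides of that classmate. The partner of the side entering such a corner therefore determines the partner of the side leaving it. Hence $\pi$ is determined by its special corners and the partners of the sides leaving them. There are at most $(4k)^{12h+4}$ pairings with a given $h$.

**Dividing the product into segments.** Call a position $i\in\{1,\dots,2k\}$ *opening* if the corner $j_i$ is the first of its class, *closing* if it is the last, and *middle* otherwise. Divide the positions into segments. Each middle position is one segment. The other segments are the maximal strings of openings, or of closings, that do not pass from $k$ to $k+1$.

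Suppose that the corners $j_i,a_i,j_{i+1}$ are all non-special. Then the classmates of $j_i$ and $j_{i+1}$ occupy two consecutive positions disjoint from $\{i,i+1\}$. So $i$ and $i+1$ are both opening or both closing. Every boundary between segments therefore involves a special corner, and there are at most $12h+5$ segments.

**Bounding $\Sigma_\pi$.** First ignore the restrictions $j_i\ne j_{i+1}$ and $j_1=j_{2k}=j$. Attach a tensor factor $\mathbb R^n$ to each class between its opening and its closing. Starting from $\chi$, apply the following maps in order of position, each acting on the factor of the current class:

- At an opening position, apply $p\mapsto\sum_jT_jp\otimes e_j$.
- At a middle position, apply $p\otimes e_j\mapsto T_jp\otimes e_j$.
- At a closing position, apply $p\otimes e_j\mapsto T_jp$.

Insert the projection $\chi'\chi'^\top$ after position $k$. The inner product of the result with $\chi$ is the unrestricted sum.

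A segment of $m$ openings defines a map $O$ with $O^*O=l^m\Phi^m(I)$. By (12), $\|O\|\le C_1^{1/2}(l\rho^2)^{m/2}$. A segment of $m$ closings is the adjoint of such a map, up to a permutation of tensor factors. A middle position has norm at most $C_1$.

Now restore the restrictions. Those inside a segment, and those fixing $j_1$ and $j_{2k}$, insert coordinate projections on the tensor factors. They do not increase the norm bounds. At a boundary between segments, write $\mathbf 1\{j\ne j'\}=1-\mathbb E\,\epsilon_j\epsilon_{j'}$ with a fresh family of independent random signs. The signs do not change the norms, so each boundary costs at most a factor of two.

There are $m_1$ openings and $m_1$ closings, and $m_1\ge k-h$. After enlarging $C$,

$$|\Sigma_\pi|\le C^{h+1}\rho^{2k}l^{m_1}.$$

Since $m_1+m_2-2k=-1-h$, the expectation is at most

$$\frac{\rho^{2k}}l\sum_{h\ge0}(4k)^{12h+4}C^{h+1}l^{-h}.$$

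As $k^{12}\le\log^{24}n=o(l)$, the series is at most $Ck^4$ for large $n$. □
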